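# A Short Variational Proof of the Finite Reformulation for Distributionally Robust Second-Order Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

Peng and Delage (2024) approximate a second-order stochastic dominance constraint over a type-1 Wasserstein ball by a semi-infinite robust program. For a compact convex support and piecewise linear concave performance functions, their main reformulation theorem converts this approximation exactly into a finite convex program. That program is linear when the decision set and support are polyhedral and the norm is $\ell_1$ or $\ell_\infty$. Their proof combines Fenchel duality, Sion's minimax theorem and the computation of a partial conjugate. This paper proves the same theorem without invoking any duality, minimax or separation theorem. The multipliers of each robust constraint are obtained together, as the maximizer of one continuous function on a Euclidean space, and the conditions they must satisfy are read off from a single inequality. For a positive radius, the same lemma also gives the Wasserstein duality on which the approximation is based.

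*Key words*: Robust stochastic dominance, Wasserstein ambiguity set, robust counterpart, Mazur–Orlicz theorem, elementary proof

## 1. Introduction

Stochastic dominance constraints, brought into optimization by Dentcheva and Ruszczyński (2003), ask that a decision be at least as good as a benchmark for a whole class of preferences. An investor may, for instance, require that every risk averse expected utility maximizer weakly prefer the return $\boldsymbol\xi^\top\boldsymbol x$ of a portfolio to the return $\boldsymbol\xi^\top\boldsymbol x_0$ of an index. When $\boldsymbol\xi$ is known only through a sample, it is natural to impose this under every distribution close to the empirical one.

Peng and Delage (2024) study this model with closeness measured by the type-1 Wasserstein distance. They rewrite it as a multistage robust problem and restrict the adjustable variables to piecewise affine rules. Their Theorem 2 states that the restricted problem is exactly a finite convex program, namely the one that their algorithm solves for an upper bound at each iteration. (We use the numbering of their preprint.) We regard this as their main theorem. Their only other theorem is an axiomatic representation whose two directions are its two axioms, so its proof leaves nothing to shorten.

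The work in Theorem 2 lies in showing that multipliers exist, and the earlier derivations that we know import this fact from convex analysis. This paper contributes the following.

- Concerning the theorem, we give a complete proof under the original assumptions, for an arbitrary norm and with the original variables and constraints. It consists of one short lemma and a collection of coefficients. The only existence theorem used for the equivalence is that a continuous function attains its maximum on a closed ball.

- Concerning the underlying model, we show that for a positive radius the two-dimensional case of the same lemma gives the exact multistage reformulation. No Wasserstein duality theorem has to be quoted either.

Section 2 compares the argument with earlier ones and credits its ingredients. Section 3 describes the model, Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A, where Appendices A.1 and A.3 together form the whole proof of the main theorem.

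**Notation:** Vectors are in boldface, $[N]:=\{1,\dots,N\}$ and $(a)^+:=\max(a,0)$. We write $\boldsymbol 1$ for the vector of ones, $\boldsymbol e_j$ for a coordinate vector, and $\Delta_J:=\{\boldsymbol\rho\in\mathbb R^J:\boldsymbol\rho\ge0,\ \boldsymbol 1^\top\boldsymbol\rho=1\}$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is an arbitrary norm on $\mathbb R^m$, with dual norm $\|\boldsymbol w\|_*:=\sup_{\|\boldsymbol\beta\|\le1}\boldsymbol w^\top\boldsymbol\beta$. The support function of $\Xi$ is $\delta(\boldsymbol v\mid\Xi):=\sup_{\boldsymbol\xi\in\Xi}\boldsymbol v^\top\boldsymbol\xi$.

## 2. Literature Review

Robust stochastic dominance is due to Dentcheva and Ruszczyński (2010). The Wasserstein version was studied independently by Peng and Delage (2024) and by Mei et al. (2021), who derive a different upper bound through conic duality. Both works start from strong duality for worst-case expectations over a Wasserstein ball. Zhang et al. (2022) prove that duality concisely by Legendre transforms, in far greater generality than is needed here. Their dual still contains a supremum over $\boldsymbol\xi$, and the theorem considered here concerns the removal of that supremum.

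A second line of work deals with this removal. Ben-Tal et al. (2015) use Fenchel duality to express a robust constraint through a support function and a partial conjugate, and Zhen et al. (2021) build a general theory on convex duality. Mohajerin Esfahani and Kuhn (2018, Theorem 4.2) represent the norm through its dual ball, apply a minimax theorem, and then take the conjugate of a sum. Peng and Delage (2024) apply the theorem of Ben-Tal et al. (2015), and evaluate the resulting conjugate using Sion (1958) and the conjugate of a norm.

These derivations can be compressed by quoting a single stronger result. One can apply a minimax theorem on the product of a simplex and a dual ball, after invoking the identity $\|\cdot\|_{**}=\|\cdot\|$. One can also separate a convex set from an open convex cone that it may touch, and then identify and normalize the separating functional. Either way, the quoted result carries the difficulty: the case $\lambda=0$ of Lemma 1 below already implies the minimax theorem for matrix games. Written out in the usual manner, these routes pass through a nearest point construction, strict separation and a compactness argument for approximate multipliers before reaching the problem at hand. Our argument is about as long as the nearest point construction alone, and it ends with exact multipliers that are already normalized.

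The closest ideas come from functional analysis. As a statement, Lemma 1 is not new: it is a finite-dimensional case of the theorem of Mazur and Orlicz (1953). Up to signs, our function $V$ is the auxiliary sublinear functional used in short proofs of that theorem (Pták 1956; see also Simons 2008, 2018). Those proofs finish by applying the Hahn–Banach theorem to it. We instead subtract a square and maximize, which is the proximal construction of Moreau (1965), and we perturb the maximizer as in the classical nearest point argument. Other direct constructions of multipliers and subgradients appear in McShane (1973) and Borwein (1982). Our contribution is to combine these classical devices into a short proof of the reformulation theorem, which we have not seen done elsewhere.

## 3. Preliminaries

We work under the assumptions of Peng and Delage (2024). The third is used only for statements about linear programs.

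**Assumption 1.** *Both the decision set $\mathcal X$ and the support $\Xi\subseteq\mathbb R^m$ are non-empty and convex, and $\Xi$ is compact.*

**Assumption 2.** *The controlled and reference performances are*
$$f(\boldsymbol x,\boldsymbol\xi)=\min_{n\in[N]}\big\{\boldsymbol a_n(\boldsymbol x)^\top\boldsymbol\xi+b_n(\boldsymbol x)\big\},\qquad f_0(\boldsymbol\xi)=\min_{j\in[N]}\big\{{\boldsymbol a_j^0}^\top\boldsymbol\xi+b_j^0\big\},$$
*where every $\boldsymbol a_n$ and $b_n$ is affine.*

**Assumption 3.** *The norm $\|\cdot\|$ is the $\ell_1$-norm or the $\ell_\infty$-norm.*

Let $\hat{\mathbb P}$ be the empirical distribution of $\hat{\boldsymbol\xi}_1,\dots,\hat{\boldsymbol\xi}_M\in\Xi$. The type-1 Wasserstein distance between $\mathbb P$ and $\hat{\mathbb P}$ is the infimum of $\mathbb E\|\boldsymbol\xi-\boldsymbol\xi'\|$ over their couplings. Let $\mathcal P_\epsilon$ be the set of distributions on $\Xi$ within distance $\epsilon$ of $\hat{\mathbb P}$. The problem is to minimize $\boldsymbol c^\top\boldsymbol x$ over $\boldsymbol x\in\mathcal X$ subject to the robust dominance constraint
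$$\mathbb E_{\mathbb P}\big[(t-f(\boldsymbol x,\boldsymbol\xi))^+\big]\le\mathbb E_{\mathbb P}\big[(t-f_0(\boldsymbol\xi))^+\big]\qquad\forall t\in\mathbb R,\ \forall\mathbb P\in\mathcal P_\epsilon.\tag{1}$$

To absorb the positive parts, let $\boldsymbol a_{N+1}$, $b_{N+1}$, $\boldsymbol a^0_{N+1}$ and $b^0_{N+1}$ be zero. Put $\sigma_n:=1$ for $n\in[N]$ and $\sigma_{N+1}:=0$ (Peng and Delage write $c_n$ for $\sigma_n$). Then
$$g(\boldsymbol x,\boldsymbol\xi,t):=(t-f(\boldsymbol x,\boldsymbol\xi))^+-(t-f_0(\boldsymbol\xi))^+=\max_{n\in[N+1]}g_n(\boldsymbol x,\boldsymbol\xi,t),$$
where
$$g_n(\boldsymbol x,\boldsymbol\xi,t):=\min_{j\in[N+1]}\big\{(\boldsymbol a_j^0-\boldsymbol a_n(\boldsymbol x))^\top\boldsymbol\xi+b_j^0-b_n(\boldsymbol x)+(\sigma_n-\sigma_j)t\big\}.$$
Finally, let $\bar{\mathcal T}:=[t_{\min},t_{\max}]$, where $t_{\min}$ and $t_{\max}$ are the smallest and largest values of $f_0$ on $\Xi$.

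## 4. Reformulations of the Robust Dominance Constraint

Section 4.1 states the lemma that produces all multipliers. Sections 4.2 and 4.3 apply it, independently of each other, to the exact model and to its approximation.

### 4.1. Multipliers via One Unconstrained Maximization

**Lemma 1.** *Let $Y\subseteq\mathbb R^J\times\mathbb R^m$ be non-empty and convex, and let $\lambda\ge0$. The following are equivalent:*

1. *$\min_{j\in[J]}\alpha_j\le\lambda\|\boldsymbol\beta\|$ for all $(\boldsymbol\alpha,\boldsymbol\beta)\in Y$.*
2. *There are $\boldsymbol\rho\in\Delta_J$ and $\boldsymbol w\in\mathbb R^m$ with $\|\boldsymbol w\|_*\le\lambda$ such that $\boldsymbol\rho^\top\boldsymbol\alpha+\boldsymbol w^\top\boldsymbol\beta\le0$ for all $(\boldsymbol\alpha,\boldsymbol\beta)\in Y$.*

The idea is to translate the cone generated by $Y$ by a vector $\boldsymbol\mu$, collect the largest resulting violation of the first condition as a reward, and pay $|\boldsymbol\mu|^2/2$ for the translation. The most profitable translation is the pair $(\boldsymbol\rho,\boldsymbol w)$. Taking $\lambda=0$ and $\boldsymbol\beta=\boldsymbol 0$, we can also apply the lemma to convex subsets of $\mathbb R^J$.

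### 4.2. Exact Multistage Reformulation

The first application is the equivalence in Proposition 5 of Peng and Delage (2024).

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $0<\epsilon<\infty$. A decision $\boldsymbol x$ satisfies (1) if and only if $L(\boldsymbol x,t)\le0$ for every $t\in\bar{\mathcal T}$, where*
$$L(\boldsymbol x,t):=\inf_{\lambda\ge0,\ \boldsymbol q\in\mathbb R^M}\Big\{\lambda\epsilon+\frac1M\sum_{i\in[M]}q_i\ :\ g(\boldsymbol x,\boldsymbol\xi,t)-\lambda\|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|\le q_i\quad\forall\boldsymbol\xi\in\Xi,\ i\in[M]\Big\}.\tag{2}$$

### 4.3. Finite Reformulation of the Conservative Approximation

Divide $\bar{\mathcal T}$ into non-empty intervals $\mathcal T_1,\dots,\mathcal T_K$, and let $t_k^-\le t_k^+$ be the endpoints of $\mathcal T_k$. For $t\in\mathcal T_k$, restrict the variables in (2) to $\lambda=\lambda_k$ and $q_i=\bar q_{ik}+q_{ik}t$. This gives the conservative approximation of Peng and Delage (2024, problem (10)):
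$$\begin{aligned}
\underset{\boldsymbol x\in\mathcal X,\ \boldsymbol\lambda\ge0,\ \boldsymbol q,\ \bar{\boldsymbol q}}{\text{minimize}}\quad&\boldsymbol c^\top\boldsymbol x&&&&\text{(3a)}\\
\text{subject to}\quad&\lambda_k\epsilon+\frac1M\sum_{i\in[M]}(\bar q_{ik}+q_{ik}t)\le0&&\forall t\in\mathcal T_k&&\text{(3b)}\\
&g_n(\boldsymbol x,\boldsymbol\xi,t)-\lambda_k\|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|\le\bar q_{ik}+q_{ik}t&&\forall\boldsymbol\xi\in\Xi,\ t\in\mathcal T_k.&&\text{(3c)}
\end{aligned}$$
Here and in (4), each constraint is imposed for all values of its free indices $i\in[M]$, $n\in[N+1]$ and $k\in[K]$.

**Theorem 1 (Peng and Delage 2024, Theorem 2).** *Let Assumptions 1 and 2 hold. A point $(\boldsymbol x,\boldsymbol\lambda,\boldsymbol q,\bar{\boldsymbol q})$ is feasible in (3) if and only if it extends, by some $\boldsymbol\rho_{ink}\in\mathbb R^N$, $u_{ink}\in\mathbb R$ and $\boldsymbol v_{ink},\boldsymbol w_{ink}\in\mathbb R^m$, to a feasible point of the finite convex program*
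$$\begin{aligned}
\underset{\boldsymbol x\in\mathcal X,\ \boldsymbol\lambda\ge0,\ \boldsymbol q,\bar{\boldsymbol q},\boldsymbol\rho,\boldsymbol u,\boldsymbol v,\boldsymbol w}{\text{minimize}}\quad&\boldsymbol c^\top\boldsymbol x&&&&\text{(4a)}\\
\text{subject to}\quad&\lambda_k\epsilon+\frac1M\sum_{i\in[M]}(\bar q_{ik}+q_{ik}t)\le0&&\forall t\in\{t_k^-,t_k^+\}&&\text{(4b)}\\
&\delta(\boldsymbol v_{ink}\mid\Xi)+u_{ink}t-\boldsymbol w_{ink}^\top\hat{\boldsymbol\xi}_i-\bar q_{ik}-b_n(\boldsymbol x)+\sum_{j\in[N]}\rho_{inkj}b_j^0\le0&&\forall t\in\{t_k^-,t_k^+\}&&\text{(4c)}\\
&\boldsymbol v_{ink}=\boldsymbol w_{ink}-\boldsymbol a_n(\boldsymbol x)+\sum_{j\in[N]}\rho_{inkj}\boldsymbol a_j^0&&&&\text{(4d)}\\
&u_{ink}=\sigma_n-q_{ik}-\sum_{j\in[N]}\rho_{inkj}&&&&\text{(4e)}\\
&\|\boldsymbol w_{ink}\|_*\le\lambda_k,\qquad\boldsymbol\rho_{ink}\ge0,\qquad\sum_{j\in[N]}\rho_{inkj}\le1.&&&&\text{(4f)}
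\end{aligned}$$
*The two problems therefore have the same optimal value and the same optimal decisions. If moreover $\mathcal X$ and $\Xi$ are polyhedral and Assumption 3 holds, then (4) can be written as a linear program.*

In the proof, $\boldsymbol\rho$ and $\boldsymbol w$ come from Lemma 1, while $\boldsymbol v$ and $u$ are just names for the coefficients of $\boldsymbol\xi$ and $t$ in the resulting affine inequality.

**Remark 1.** The proof of the equivalence uses only that $\Xi$ is non-empty and convex and that each $\mathcal T_k$ is a non-empty bounded interval. No separate treatment is needed when $\lambda_k=0$, when $\Xi$ has empty interior, or when $\mathcal T_k$ is half-open or a single point.

## 5. Concluding Remarks

For a compact convex support, piecewise linear concave performances and a positive radius, both duality steps between the robust dominance constraint and its finite approximation follow from one elementary maximization. The reformulations themselves are those of Peng and Delage (2024), and only the proofs differ. We have not addressed their statistical guarantees or the convergence of their partitioning algorithm.

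## Appendix A: Proofs

### A.1. Proof of Lemma 1

For $\boldsymbol z=(\boldsymbol\alpha,\boldsymbol\beta)$, put $G(\boldsymbol z):=\min_j\alpha_j-\lambda\|\boldsymbol\beta\|$. This function is superadditive and positively homogeneous, and $G(\boldsymbol z)\ge-C|\boldsymbol z|$ for some constant $C$. The second condition implies the first because it gives $G(\boldsymbol z)\le\boldsymbol\rho^\top\boldsymbol\alpha+\boldsymbol w^\top\boldsymbol\beta\le0$ on $Y$.

Assume the first condition. Then $G\le0$ on the cone $\mathcal C:=\{s\boldsymbol y:s\ge0,\ \boldsymbol y\in Y\}$, which is closed under addition since $Y$ is convex. Define
$$V(\boldsymbol\mu):=\sup_{\boldsymbol y'\in\mathcal C}G(\boldsymbol y'+\boldsymbol\mu),$$
so that $V(\boldsymbol 0)=0$. For $\boldsymbol y,\boldsymbol y'\in\mathcal C$, using the point $\boldsymbol y'+\boldsymbol y$ in the supremum gives $V(\boldsymbol\mu+\boldsymbol z-\boldsymbol y)\ge G(\boldsymbol y'+\boldsymbol\mu+\boldsymbol z)\ge G(\boldsymbol y'+\boldsymbol\mu)+G(\boldsymbol z)$. Hence
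$$V(\boldsymbol\mu+\boldsymbol z-\boldsymbol y)\ge V(\boldsymbol\mu)+G(\boldsymbol z)\qquad\forall\boldsymbol\mu,\boldsymbol z\in\mathbb R^{J+m},\ \boldsymbol y\in\mathcal C.\tag{5}$$
With $\boldsymbol y=\boldsymbol 0$, this shows that $V$ is finite (take $\boldsymbol z=-\boldsymbol\mu$) and $C$-Lipschitz. Thus $V(\boldsymbol\mu)-|\boldsymbol\mu|^2/2$ is continuous and tends to $-\infty$ as $|\boldsymbol\mu|\to\infty$, so it has a maximizer $\boldsymbol\mu=(\boldsymbol\rho,\boldsymbol w)$.

Compare $\boldsymbol\mu$ with $\boldsymbol\mu+s(\boldsymbol z-\boldsymbol y)$ for $s>0$. By (5),
$$0\ge sG(\boldsymbol z)-s\boldsymbol\mu^\top(\boldsymbol z-\boldsymbol y)-\tfrac12s^2|\boldsymbol z-\boldsymbol y|^2.$$
Dividing by $s$ and letting $s\downarrow0$ gives
$$G(\boldsymbol z)+\boldsymbol\mu^\top\boldsymbol y\le\boldsymbol\mu^\top\boldsymbol z\qquad\forall\boldsymbol z\in\mathbb R^{J+m},\ \boldsymbol y\in\mathcal C.\tag{6}$$
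The choice $\boldsymbol z=\boldsymbol 0$ gives the required inequality on $Y$. With $\boldsymbol y=\boldsymbol 0$, the choices $\boldsymbol z=(\boldsymbol e_j,\boldsymbol 0)$, $\boldsymbol z=(\pm\boldsymbol 1,\boldsymbol 0)$ and $\boldsymbol z=(\boldsymbol 0,-\boldsymbol\beta)$ give, respectively, $\rho_j\ge0$, $\boldsymbol 1^\top\boldsymbol\rho=1$ and $\boldsymbol w^\top\boldsymbol\beta\le\lambda\|\boldsymbol\beta\|$ for all $\boldsymbol\beta$. □

### A.2. Proof of Proposition 1

We fix $\boldsymbol x$ and omit it from the notation. It suffices to impose (1) for $t\in\bar{\mathcal T}$. Indeed, if it holds there, then for $t<t_{\min}$,
$$\mathbb E_{\mathbb P}(t-f)^+\le\mathbb E_{\mathbb P}(t_{\min}-f)^+\le\mathbb E_{\mathbb P}(t_{\min}-f_0)^+=0,$$
and for $t>t_{\max}$,
$$\mathbb E_{\mathbb P}(t-f)^+\le t-t_{\max}+\mathbb E_{\mathbb P}(t_{\max}-f)^+\le t-t_{\max}+\mathbb E_{\mathbb P}(t_{\max}-f_0)=\mathbb E_{\mathbb P}(t-f_0)^+.$$

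Now fix $t$ as well. By conditioning on the sample point, every coupling of $\mathbb P$ and $\hat{\mathbb P}$ is described by a tuple $\mathbb Q=(\mathbb Q_1,\dots,\mathbb Q_M)$ of distributions on $\Xi$ with average $\mathbb P$. Conversely, every such tuple defines a coupling. Its cost is $\kappa(\mathbb Q):=\frac1M\sum_i\mathbb E_{\mathbb Q_i}\|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|$.

If $(\lambda,\boldsymbol q)$ is feasible in (2), integration gives $\mathbb E_{\mathbb P}[g]\le\lambda\kappa(\mathbb Q)+\frac1M\sum_iq_i$. Taking infima over couplings and then over $(\lambda,\boldsymbol q)$ shows that $\mathbb E_{\mathbb P}[g]\le L(\boldsymbol x,t)$ for all $\mathbb P\in\mathcal P_\epsilon$. This proves sufficiency.

For necessity, suppose that $\mathbb E_{\mathbb P}[g]\le0$ on $\mathcal P_\epsilon$. As $\mathbb Q$ ranges over all tuples, the points
$$\boldsymbol\alpha(\mathbb Q):=\Big(\frac1M\sum_i\mathbb E_{\mathbb Q_i}[g],\ \ \epsilon-\kappa(\mathbb Q)\Big)$$
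form a convex subset of $\mathbb R^2$, and none has two positive coordinates. Lemma 1 gives $\boldsymbol\rho\in\Delta_2$ with $\boldsymbol\rho^\top\boldsymbol\alpha(\mathbb Q)\le0$ for all $\mathbb Q$. The tuple that moves no mass has $\alpha_2=\epsilon>0$, so $\rho_1>0$.

Put $\lambda:=\rho_2/\rho_1$. Let $q_i$ be the maximum of $g(\boldsymbol\xi)-\lambda\|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|$ over the compact set $\Xi$, and let $\mathbb Q_i$ be the point mass at a maximizer. Then $(\lambda,\boldsymbol q)$ is feasible in (2), with value $\boldsymbol\rho^\top\boldsymbol\alpha(\mathbb Q)/\rho_1\le0$. □

### A.3. Proof of Theorem 1

An affine function is nonpositive on $\mathcal T_k$ exactly when it is nonpositive at $t_k^-$ and $t_k^+$. Thus (3b) is equivalent to (4b).

Fix $(\boldsymbol x,\boldsymbol\lambda,\boldsymbol q,\bar{\boldsymbol q})$ with $\boldsymbol\lambda\ge0$, and fix $i$, $n$ and $k$. For $j\in[N+1]$, let
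$$\alpha_j(\boldsymbol\xi,t):=(\boldsymbol a_j^0-\boldsymbol a_n(\boldsymbol x))^\top\boldsymbol\xi+(\sigma_n-\sigma_j-q_{ik})t+b_j^0-b_n(\boldsymbol x)-\bar q_{ik}.$$
Constraint (3c) is the first condition of Lemma 1 with $\lambda=\lambda_k$ and
$$Y:=\big\{(\boldsymbol\alpha(\boldsymbol\xi,t),\ \boldsymbol\xi-\hat{\boldsymbol\xi}_i):\boldsymbol\xi\in\Xi,\ t\in\mathcal T_k\big\},$$
which is an affine image of a non-empty convex set. So (3c) holds if and only if there are $\boldsymbol\rho\in\Delta_{N+1}$ and $\boldsymbol w$ with $\|\boldsymbol w\|_*\le\lambda_k$ such that
$$\boldsymbol\rho^\top\boldsymbol\alpha(\boldsymbol\xi,t)+\boldsymbol w^\top(\boldsymbol\xi-\hat{\boldsymbol\xi}_i)\le0\qquad\forall\boldsymbol\xi\in\Xi,\ t\in\mathcal T_k.\tag{7}$$
Once the slack $\rho_{N+1}$ is dropped, the conditions on $\boldsymbol\rho$ and $\boldsymbol w$ are (4f). With $\boldsymbol v$ and $u$ defined by (4d) and (4e), the left side of (7) equals
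$$\boldsymbol v^\top\boldsymbol\xi+ut-\boldsymbol w^\top\hat{\boldsymbol\xi}_i-\bar q_{ik}-b_n(\boldsymbol x)+\sum_{j\in[N]}\rho_jb_j^0.$$
Taking the supremum over $\boldsymbol\xi\in\Xi$ and checking the two endpoints in $t$ shows that (7) is (4c). Each triple $(i,n,k)$ has its own auxiliary variables, so the equivalence follows. Problem (4) is convex because $\delta(\cdot\mid\Xi)$ and $\|\cdot\|_*$ are suprema of linear functions, $\mathcal X$ is convex, and all other terms are affine.

Finally, let $\mathcal X$ and $\Xi$ be polyhedral and let Assumption 3 hold. The constraint $\|\boldsymbol w\|_*\le\lambda_k$ then reads either $-\lambda_k\boldsymbol 1\le\boldsymbol w\le\lambda_k\boldsymbol 1$, or $-\boldsymbol s\le\boldsymbol w\le\boldsymbol s$ and $\boldsymbol 1^\top\boldsymbol s\le\lambda_k$ for some $\boldsymbol s$. A linear function attains its maximum over the bounded polyhedron $\Xi$ at one of its finitely many vertices, so (4c) is a finite list of linear inequalities. Hence (4) is a linear program. □

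## Appendix B: Supplementary Material

### B.1. A Linear Program without Vertex Enumeration

Listing the vertices of $\Xi$ proves the last claim of Theorem 1, but may give a large program. The usual formulation of polynomial size comes from linear programming duality. For completeness, we show that Lemma 1 supplies this as well.

**Proposition 2.** *A non-empty polyhedron $\Xi\subseteq\mathbb R^m$ defined by $r$ inequalities can be written as $\{\boldsymbol\xi_0+\boldsymbol B\boldsymbol\zeta:\boldsymbol D\boldsymbol\zeta\le\boldsymbol 1\}$, where $\boldsymbol D$ has at most $r$ rows and $m$ columns. For all $\boldsymbol v$ and $\theta$,*
$$\delta(\boldsymbol v\mid\Xi)\le\theta\iff\exists\,\boldsymbol\gamma\ge0:\quad\boldsymbol D^\top\boldsymbol\gamma=\boldsymbol B^\top\boldsymbol v,\quad\boldsymbol v^\top\boldsymbol\xi_0+\boldsymbol 1^\top\boldsymbol\gamma\le\theta.$$

**Proof of Proposition 2.** Call an inequality tight if it holds with equality on all of $\Xi$. By averaging points of $\Xi$, we find $\boldsymbol\xi_0\in\Xi$ that satisfies every other inequality strictly. Let the columns of $\boldsymbol B$ form a basis of the null space of the tight rows, and divide each other inequality by its slack at $\boldsymbol\xi_0$. This gives the representation.

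If $\boldsymbol\gamma$ exists, then $\boldsymbol v^\top(\boldsymbol\xi_0+\boldsymbol B\boldsymbol\zeta)=\boldsymbol v^\top\boldsymbol\xi_0+\boldsymbol\gamma^\top\boldsymbol D\boldsymbol\zeta\le\theta$ whenever $\boldsymbol D\boldsymbol\zeta\le\boldsymbol 1$. Conversely, suppose that $\delta(\boldsymbol v\mid\Xi)\le\theta$. Then for no $\boldsymbol\zeta$ are all coordinates of $\big(\boldsymbol v^\top(\boldsymbol\xi_0+\boldsymbol B\boldsymbol\zeta)-\theta,\ \boldsymbol 1-\boldsymbol D\boldsymbol\zeta\big)$ positive. Lemma 1 gives nonnegative weights $(\rho_0,\boldsymbol\rho)$ summing to one such that
$$\rho_0\big(\boldsymbol v^\top(\boldsymbol\xi_0+\boldsymbol B\boldsymbol\zeta)-\theta\big)+\boldsymbol\rho^\top(\boldsymbol 1-\boldsymbol D\boldsymbol\zeta)\le0\qquad\forall\boldsymbol\zeta.$$
Taking $\boldsymbol\zeta=\boldsymbol 0$ rules out $\rho_0=0$. An affine function that is nonpositive everywhere has zero slope and a nonpositive constant term. These are the two required conditions for $\boldsymbol\gamma:=\boldsymbol\rho/\rho_0$. □
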